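# SQUARE SUMMABILITY IS THE EXACT WORST-CASE RATE OF A TWO-PREDICTOR METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the convergence estimate for the two-predictor method of Bnouhachem, Noor, Massaq and Zhaohan can be improved. That estimate makes the residuals of the predictors square summable. We show that it is sharp even for the projection of a point onto an ellipsoid in $\mathbb R^3$. For every admissible choice of the line search parameters there is one such problem on which every square summable sequence is, up to a constant, a lower bound for the errors from some feasible starting point. On this problem the method needs $\Theta(\epsilon^{-2})$ iterations in the worst case, whereas one predictor needs $O(\log(1/\epsilon))$. In the plane, for every constant relaxation factor in $(0,2)$, each nonincreasing square summable sequence is an eventual lower bound on an open set of starting points, for a convex set that depends on the sequence.

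*2020 Mathematics Subject Classification:* 49J40, 65K15, 37N40.

*Key words and phrases:* Variational inequalities, projection and contraction methods, two predictors, lower bounds, slow convergence.

## 1. INTRODUCTION

Variational inequalities give a common form to many problems of optimization, mechanics and economic equilibrium. Projection and contraction methods [7, 8, 13] are among the simplest ways of solving them. Such a method computes a predictor, obtains from it a half-space containing the solutions, and moves the current point towards that half-space. With one predictor, methods of this kind converge linearly on strongly monotone Lipschitz problems.

It is natural to hope that a second predictor gives a better half-space. Two-stage prediction with two acceptance criteria goes back to Fu [5]. Bnouhachem, Noor, Massaq and Zhaohan [2] proposed two methods of this type for mixed quasi variational inequalities, the second of which optimizes a relaxation factor. Their main estimate [2, Theorem 3.1] implies that the distances between the two predictors are square summable. They left the comparison with other methods as an open problem.

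We know of no earlier lower bound for these schemes, but slow convergence has been studied for other methods. Alternating projections and Douglas–Rachford splitting can be arbitrarily slow in infinite dimensions [1, 4]. In the plane, there are sublinear lower bounds on projection problems for Haugazeau's method [10] and for the Frank–Wolfe method [6]. For Polyak's step, which is also a projection onto a half-space, He et al. [9] prove a tight sublinear bound using quadratics whose condition number grows with the number of iterations. The statement closest to ours is due to Siegel and Wojtowytsch [12]. They show that the gradient flows of one convex quadratic on an infinite-dimensional space realize every decreasing integrable lower bound on the objective gap. They also show that this is impossible for convex gradient flows in finite dimensions.

In this paper, we show that the method of [2] realizes every square summable lower bound, monotone or not, on one problem in three dimensions (Theorem 3.1). The operator is strongly monotone with condition number one, the feasible set is an ellipsoid, and all iterates are feasible. Thus no combination of these properties can improve the order of the estimate in [2]. The result covers every constant relaxation factor in $(0,1]$, and larger factors under an explicit restriction. For every constant factor in $(0,2)$, we then realize each nonincreasing square summable lower bound in the plane, for all large iteration counts and on an open set of starting points (Theorem 3.2). Here the feasible set depends on the bound. In the worst case, therefore, the comparison asked for in [2] favours the classical method with one predictor.

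Two ideas in the proof come from elsewhere. The study of an iteration through the dynamics of its normalized error is developed in [11]. The control of growth by choosing between expanding and contracting pieces of a curve is the flip-flop argument of Bochi, Bonatti and Díaz [3]. We prove the versions that we need.

## 2. PRELIMINARIES

Let $\mathbb R^n$ carry the Euclidean inner product and norm. Given an operator $T$ and a bifunction $\varphi$, the *mixed quasi variational inequality* asks for $u$ such that
$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall\,v\in\mathbb R^n. \tag{2.1}$$
When $\varphi(\cdot,u)$ is the indicator function of a fixed closed convex set $K$, the resolvent is the projection $P_K$, and (2.1) asks for $u\in K$ such that
$$\langle Tu,v-u\rangle\ge0,\quad\forall\,v\in K. \tag{2.2}$$
For lower bounds it suffices to treat (2.2). Our standing assumptions are as follows.

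- The set $K$ is nonempty, compact and convex.
- The operator is $Tu=\lambda(u-p)$, where $p\in\mathbb R^n$ and $0<\lambda<1$. We put $q=1-\lambda$.

The unique solution is then $u^*=P_K(p)$. It is the fixed point of
$$F(u):=P_K(u-Tu)=P_K(qu+\lambda p).$$
The residual of a point $v$ is $\operatorname{res}(v):=\|v-Fv\|$.

**Lemma 2.1.** *For all $v,w\in\mathbb R^n$,*
$$\|Fv-Fw\|\le q\|v-w\|,\qquad \langle Fv-Fw,v-w\rangle\ge\|Fv-Fw\|^2, \tag{2.3}$$
$$\operatorname{res}(v)\ge\lambda\|v-u^*\|,\qquad\langle v-Fv,Fv-u^*\rangle\ge0. \tag{2.4}$$

*Proof.* The projection is firmly nonexpansive and $0<q<1$, which gives (2.3). Taking $w=u^*$ gives (2.4). □

## 3. MAIN RESULTS

We first state the method of [2] for problem (2.2), with a relaxation factor $\gamma$.

**Algorithm 3.1**

*Step 1.* Fix $\epsilon\ge0$, $\gamma\in(0,2)$, $\mu\in(0,\sqrt2)$ and $0<\eta_1<\tau<\eta_2<\nu$ with $\tau<1<\nu$. Choose $u^0$, and put $\rho=1$, $k=0$.

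*Step 2.* Stop if $\operatorname{res}(u^k)\le\epsilon$.

*Step 3.* Put $\tilde u^k=P_K(u^k-\rho Tu^k)$ and $\bar u^k=P_K(\tilde u^k-\rho T\tilde u^k)$. Stop if $\operatorname{res}(\tilde u^k)\le\epsilon$. Evaluate
$$r_1=\frac{\rho\,|\langle\tilde u^k-\bar u^k,Tu^k-T\tilde u^k\rangle-\langle u^k-\bar u^k,T\tilde u^k-T\bar u^k\rangle|}{\|\tilde u^k-\bar u^k\|^2},\qquad r_2=\frac{\rho\|T\tilde u^k-T\bar u^k\|}{\|\tilde u^k-\bar u^k\|}.$$
If $r_1>\mu^2$ or $r_2>\nu$, multiply $\rho$ by $0.8/\max(r_1,1)$ and repeat this step.

*Step 4.* With $d^k=\tilde u^k-\bar u^k-\rho(T\tilde u^k-T\bar u^k)$, put
$$u^{k+1}=u^k-\gamma\alpha_kd^k,\qquad\alpha_k=\frac{\langle u^k-\bar u^k,d^k\rangle}{\|d^k\|^2}.$$

*Step 5.* If $r_2\notin(\eta_1,\eta_2)$, replace $\rho$ by $\rho\tau/r_2$. Increase $k$ by one and go to Step 2.

**Remark 3.1.** The first method of [2] has $\gamma=1$. The second has a relaxation factor, whose recommended value is
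$$\frac{\|\alpha_kd^k\|^2+\alpha_k\langle u^k-\bar u^k,d^k\rangle}{2\|\alpha_kd^k\|^2}.$$
By the definition of $\alpha_k$, this number is always $1$. Hence $\gamma=1$ covers both methods.

For any values of the parameters, we can choose $\lambda$ so that the accepted step is constant.

**Lemma 3.1.** *Let $j\ge0$ be the least integer with $0.8^j\tau\le\mu^2$, and let $\lambda=0.8^j\tau$. Then every accepted step is $\rho=1$. Until it stops, Algorithm 3.1 iterates the map $u\mapsto u^+$ given by*
$$\tilde u=Fu,\quad\bar u=F\tilde u,\quad f=\tilde u-\bar u,\quad\beta=\gamma\frac{\langle u-\bar u,f\rangle}{\|f\|^2},\quad u^+=u-\beta f. \tag{3.1}$$

*Proof.* For our operator, $r_1=r_2=\rho\lambda$ at every trial. So $\rho=1$ is accepted, and the next iteration starts with $\rho=1$ or $\rho=\tau/\lambda$. In the latter case exactly $j$ reductions by the factor $0.8$ take place, and they lead to $\rho=1$. Finally, $d^k=q(\tilde u^k-\bar u^k)$. □

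From now on we study (3.1) for arbitrary $\lambda\in(0,1)$. As in [2], the approximate solutions are the predictors, and we write
$$e_k:=\|\tilde u^k-u^*\|.$$
If $f=0$ at some iteration, then $\tilde u=u^*$, and we set all later errors equal to zero. The next lemma is the estimate of [2, Theorem 3.1] in our setting.

**Lemma 3.2.** *For every starting point and every $\gamma\in(0,2)$,*
$$\lambda^2\sum_ke_k^2\le\sum_k\operatorname{res}(\tilde u^k)^2\le\frac{\|u^0-u^*\|^2}{4\gamma(2-\gamma)}. \tag{3.2}$$

*Proof.* Lemma 2.1 gives $\langle u-\tilde u,f\rangle\ge\|f\|^2$ and $\langle\bar u-u^*,f\rangle\ge0$. Therefore
$$\|u-u^*\|^2-\|u^+-u^*\|^2\ge\gamma(2-\gamma)\frac{\langle u-\bar u,f\rangle^2}{\|f\|^2}\ge4\gamma(2-\gamma)\|f\|^2.$$
Sum over the iterations and use (2.4). □

We now describe the geometry shared by our two constructions. Write $u=(x,h)\in\mathbb R^{n-1}\times\mathbb R$ and take $p=(0,-b/\lambda)$ with $b>0$. Near the origin, $K$ will be the epigraph of an even convex $C^2$ function $t$ with $t(0)=0$. Then $u^*=0$.

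For $h<b/q$ we have $F(0,h)=0$, and so $\|F(x,h)\|\le q\|x\|$. For small $x$, the optimality condition for the projection gives
$$F(x,h)=(y,t(y)),\qquad y+\bigl(b-qh+t(y)\bigr)\nabla t(y)=qx. \tag{3.3}$$
The same formula, applied to $(y,t(y))$, gives the second predictor $\bar u=(\bar y,t(\bar y))$. For a curvature $\kappa>0$, define
$$m(h,\kappa)=\frac q{1+(b-qh)\kappa},\qquad m_0(\kappa)=\frac q{1+b\kappa},$$
$$G(h,\kappa)=1+m(h,\kappa)\Bigl[\frac{h\kappa}2\bigl(1+m_0(\kappa)\bigr)-m_0(\kappa)\Bigr]. \tag{3.4}$$
We shall see that, to first order, one iteration multiplies $x$ by $1-\gamma G$ when $x$ lies in a principal direction of curvature $\kappa$.

For the first construction, assume that
$$0<\gamma<2,\qquad\gamma\lambda(2-\lambda)<1. \tag{3.5}$$
This holds for every $\lambda\in(0,1)$ when $0<\gamma\le1$. Put $h_*=4/(\gamma q)$, $b=1+qh_*$ and $D(\kappa)=m(h_*,\kappa)(1-m_0(\kappa))$.

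As $\kappa\to0$, we have $G(h_*,\kappa)\to1-q^2=\lambda(2-\lambda)$ and $D(\kappa)\to q\lambda$. As $\kappa\to\infty$, we have $G(h_*,\kappa)\to1+2/\gamma$ and $D(\kappa)\to0$. So we can fix $\kappa_1,\kappa_2>0$ such that $G_i=G(h_*,\kappa_i)$ and $D_i=D(\kappa_i)$ satisfy
$$0<\gamma G_1<1,\qquad\gamma G_2>2,\qquad D_1>D_2. \tag{3.6}$$
With $w_i=D_i/(\gamma G_i)$, this means
$$w_1>D_1>D_2>2w_2>0. \tag{3.7}$$
Let $K$ be the ellipsoid
$$K=\bigl\{(x,h)\in\mathbb R^2\times\mathbb R:\ \kappa_1x_1^2+\kappa_2x_2^2+(h-h_*)^2/h_*\le h_*\bigr\}. \tag{3.8}$$
Its lower boundary is the graph of $t(y)=\frac12(\kappa_1y_1^2+\kappa_2y_2^2)+O(\|y\|^4)$. Near its centre $(0,h_*)$ we use coordinates $(r,\theta,h)$, where
$$x_1=\frac{\sqrt{w_1}}{D_1}\,r\cos\theta,\qquad x_2=\frac{\sqrt{w_2}}{D_2}\,r\sin\theta.$$

**Lemma 3.3.** *There are $\delta,\chi>0$ and smooth functions $g,\Theta,S$ on the box $0\le r\le\delta$, $0\le\theta\le\pi/2$, $|h-h_*|\le\delta$ such that, for $r>0$, the map (3.1) is*
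$$r^+=re^g,\qquad\theta^+=\Theta,\qquad h^+=h+r^2S.$$
*Moreover, $\partial_\theta\Theta\ge1+2\chi$ on the box, and*
$$\Theta=0,\ \ g\le-\chi\quad\text{when }\theta=0;\qquad\Theta=\tfrac{3\pi}2,\ \ g\ge\chi\quad\text{when }\theta=\tfrac\pi2. \tag{3.9}$$

*Proof.* By (3.3) and the implicit function theorem, both predictors are smooth in $(x,h)$ near $(0,h_*)$. Writing $m_i=m(h,\kappa_i)$ and $m_{0i}=m_0(\kappa_i)$, we have
$$y_i=m_ix_i+O(r^3),\qquad\bar y_i=m_{0i}m_ix_i+O(r^3). \tag{3.10}$$
Hence the components of $f$ are
$$f_i=m_i(1-m_{0i})x_i+O(r^3)\quad(i=1,2),\qquad f_3=\frac12\sum_{i=1}^2\kappa_im_i^2(1-m_{0i}^2)x_i^2+O(r^4).$$
It follows that
$$\langle u-\bar u,f\rangle=\sum_{i=1}^2m_i(1-m_{0i})\,G(h,\kappa_i)\,x_i^2+O(r^4).$$
By Taylor's formula in $r$, the quotients $f/r$, $f_3/r^2$ and $\langle u-\bar u,f\rangle/r^2$ extend smoothly to $r=0$. The first does not vanish there. Thus $\beta$, $x^+/r$ and $S=-\beta f_3/r^2$ also extend smoothly.

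At $r=0$, $h=h_*$ we obtain $\beta=1/w$, where $w=w_1\cos^2\theta+w_2\sin^2\theta$. The extension of $r^+e^{i\theta^+}/r$ therefore equals $Z/w$ there, with
$$Z(\theta)=(w-D_1)\cos\theta+i(w-D_2)\sin\theta.$$
Differentiation gives
$$\operatorname{Im}(\overline ZZ')=(w-D_1)(w-D_2)+2(w_1-w_2)(D_1-D_2)\sin^2\theta\cos^2\theta.$$
Subtracting $|Z|^2$ and using (3.7), we find
$$\operatorname{Im}(\overline ZZ')-|Z|^2=(D_1-D_2)\bigl[(w_1-D_1)\cos^2\theta+(D_2-w_2)\sin^2\theta\bigr]>0.$$
So $Z$ never vanishes, and $(\arg Z)'>1$.

As $\theta$ goes from $0$ to $\pi/2$, the number $w$ decreases from $w_1$ to $w_2$, passing first $D_1$ and then $D_2$. Thus $Z$ passes through the first three quadrants, and its argument increases from $0$ to $3\pi/2$. At the two ends, $|Z|/w$ equals $1-D_1/w_1<1$ and $D_2/w_2-1>1$, respectively.

On a sufficiently thin box, let $g+i\Theta$ be the smooth logarithm of $r^+e^{i\theta^+}/r$ that extends this choice of argument. The required inequalities hold for some $\chi>0$ by compactness and continuity. By symmetry, the planes $x_1=0$ and $x_2=0$ are invariant under (3.1). Hence $\Theta$ is constant on each of the faces $\theta=0$ and $\theta=\pi/2$, which completes (3.9). □

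We take $\delta$ so small that all points with $r\le\delta$ and $|h-h_*|\le\delta$ lie in $K$ and satisfy $h_*/2\le h<b/q$. By (3.10), we may also assume that $\|\bar y\|/r$ is bounded away from zero at these points when $r>0$. The map (3.1) commutes with $(x,h)\mapsto(-x,h)$, and this symmetry preserves the errors. We therefore identify these two points, so that $\theta$ is taken modulo $\pi$.

Let $M\ge1$ bound the absolute values of $g,\Theta,S$ and their first partial derivatives on the box. Put $A=(M+\chi)/\chi$ and $B=\chi/(2M)$. An *arc* is a $C^1$ curve $r=r(\theta)>0$, $h=h(\theta)$, $0\le\theta\le\pi/2$, with
$$|(\log r)'|\le A,\qquad|h'|\le B.$$
Choose $\delta'\in(0,\delta]$ with $MA\delta'\le\chi/2$ and $\delta'^2(2AM+M+\chi)\le\chi B$, and put
$$\Omega=\{0<r\le\delta',\ |h-h_*|\le\delta\}.$$

**Lemma 3.4.** *The image of an arc $\Gamma\subset\Omega$ contains two arcs $\Gamma^-$ and $\Gamma^+$. The end $\theta=0$ of $\Gamma^-$ is the image of the end $\theta=0$ of $\Gamma$. The end $\theta=\pi/2$ of $\Gamma^+$ is the image of the end $\theta=\pi/2$ of $\Gamma$.*

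*Proof.* Along $\Gamma$, the derivative of each of $g,\Theta,S$ differs from its partial derivative in $\theta$ by at most $M(A\delta'+B)\le\chi$. Consequently,
$$\frac{d\theta^+}{d\theta}\ge1+\chi,\qquad\Bigl|\frac{d\log r^+}{d\theta}\Bigr|\le A+M+\chi=(1+\chi)A,$$
$$\Bigl|\frac{dh^+}{d\theta}\Bigr|\le B+\delta'^2(2AM+M+\chi)\le(1+\chi)B.$$
By (3.9), the image is a graph over $0\le\theta^+\le3\pi/2$ that satisfies the derivative bounds of an arc. Take its parts over $[0,\pi/2]$ and $[\pi,3\pi/2]$. □

We can now prove the converse of Lemma 3.2.

**Theorem 3.1.** *Let $\lambda\in(0,1)$ and $\gamma$ satisfy (3.5). Let $K$ be the ellipsoid (3.8) and $p=(0,0,-b/\lambda)$. There is $c>0$ with the following property. For every sequence $a_k\ge0$ with $\sum_ka_k^2\le1$, there is $u^0\in K$ such that (3.1) never terminates and*
$$u^k\in K,\qquad\|u^k-u^*\|\ge h_*/2,\qquad e_k\ge\|\bar u^k-u^*\|\ge c\,a_k,\qquad\forall\,k\ge0.$$

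*Proof.* We may assume that some $a_k$ is positive. On any arc, $\log r$ varies by at most $\Delta=\pi A/2$. Fix an integer $L$ with $L\chi\ge2\Delta+1$, and put
$$C_0=L(M+\Delta+1),\qquad C=e^{2C_0+\Delta},\qquad\xi_k=c_0\sup_{j\ge0}a_je^{-|k-j|/L}.$$
For every $c_0>0$, the numbers $\xi_k$ are positive and satisfy
$$\xi_k\ge c_0a_k,\qquad|\log\xi_{k+1}-\log\xi_k|\le\frac1L,\qquad\sum_k\xi_k^2\le c_0^2\sum_{j\in\mathbb Z}e^{-2|j|/L}.$$
Fix $c_0$, independently of the sequence $(a_k)$, so small that
$$C\xi_k\le\delta'\quad\text{for all }k,\qquad MC^2\sum_k\xi_k^2\le\delta. \tag{3.11}$$

We construct arcs $\Gamma_k$, starting from $\Gamma_0=\{r=\xi_0,\ h=h_*\}$. Let $\ell_k$ be the value of $\log r$ at the end $\theta=0$ of $\Gamma_k$, and put $E_k=\ell_k-\log\xi_k$. Throughout the block $jL\le k<(j+1)L$, take
$$\Gamma_{k+1}=\begin{cases}\Gamma_k^-&\text{if }E_{jL}\ge0,\\ \Gamma_k^+&\text{if }E_{jL}<0.\end{cases}$$
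We show by induction that every $\Gamma_k$ lies in $\Omega$, so that the construction continues indefinitely.

Each point of $\Gamma_{k+1}$ is the image of a point of $\Gamma_k$. Hence $|\ell_{k+1}-\ell_k|\le M+\Delta$, and $E_k$ changes by at most $C_0$ within a block. Over a complete block of the first kind, (3.9) shows that $\ell_k$ decreases by at least $L\chi\ge1$. Over one of the second kind, $\log r$ increases by at least $L\chi$ at the end $\theta=\pi/2$, so $\ell_k$ increases by at least $L\chi-2\Delta\ge1$.

Since $\log\xi_k$ changes by at most $1$ over a block, we get $E_{(j+1)L}\le E_{jL}$ in the first case and $E_{(j+1)L}\ge E_{jL}$ in the second. As $E_0=0$, it follows that $|E_{jL}|\le C_0$ and $|E_k|\le2C_0$. Thus
$$\xi_k/C\le r\le C\xi_k\quad\text{on }\Gamma_k. \tag{3.12}$$
Following a point of $\Gamma_k$ back to $\Gamma_0$, we also obtain $|h-h_*|\le MC^2\sum_{j<k}\xi_j^2$. By (3.11), $\Gamma_k\subset\Omega$, and the induction is complete.

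For each $k$, consider the points of $\Gamma_0$ whose $j$th iterate lies in $\Gamma_j$ for every $j\le k$. These sets are nonempty, compact and nested. Let $u^0$ belong to all of them. Its orbit stays in $\Omega$, which gives the first two assertions. By (3.12), the radius of $u^k$ is positive and at least $c_0a_k/C$. Since $\|\bar y\|/r$ is bounded away from zero, the iteration never terminates and $\|\bar u^k-u^*\|\ge ca_k$. Finally, $e_k\ge\|\bar u^k-u^*\|$ by (2.3). □

**Corollary 3.1.** *On the problem of Theorem 3.1, the following statements hold.*

(i) *The quantity $\sup_{u^0\in K}\min_{k<N}e_k$ is of exact order $N^{-1/2}$.*

(ii) *For every $N$, $\sup_{u^0\in K}e_N\ge c$. For every positive sequence $\sigma_k\to0$, some $u^0\in K$ gives $\limsup_ke_k/\sigma_k=\infty$.*

(iii) *If $\lambda$ is chosen as in Lemma 3.1, then the largest number of iterations of Algorithm 3.1 over $u^0\in K$ is of exact order $\epsilon^{-2}$ as $\epsilon\to0$.*

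*Proof.* The upper bounds in (i) and (iii) follow from (3.2). For the lower bound in (i), take $a_k=N^{-1/2}$ for $k<N$ and $a_k=0$ afterwards.

For (ii), first take $a_N=1$ and all other terms zero. For its second assertion, take $a_k=\sqrt{\sigma_k}$ on an infinite set of indices over which $\sum\sigma_k\le1$, and $a_k=0$ elsewhere.

For the lower bound in (iii), use the orbit $u^k=(x^k,h_k)$ from (i). We must check every stopping test, including those at rejected trials. By (2.4), $\operatorname{res}(u^k)\ge\lambda h_*/2$. Each trial step lies in $[1,\tau/\lambda]$, and its first predictor $(y,t(y))$ satisfies
$$y+\bigl(\rho b-(1-\rho\lambda)h_k+t(y)\bigr)\nabla t(y)=(1-\rho\lambda)x^k.$$
The coefficient of $\nabla t(y)$ is positive and bounded, and $1-\rho\lambda\ge1-\tau$. So $\|y\|\ge c'\|x^k\|\ge c'e_k$ for a constant $c'>0$. By (2.4), every residual tested in the first $N$ iterations is at least a constant times $N^{-1/2}$. □

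**Example 3.1.** For $\gamma=1$, $\tau=1/2$ and $\mu=1$, one may take
$$K=\Bigl\{\frac{x_1^2}{128}+\frac{x_2^2}8+\frac{(h-8)^2}{64}\le1\Bigr\},\qquad Tu=\tfrac12\bigl(u-(0,0,-10)\bigr).$$
Here $\kappa_1=1/16$ and $\kappa_2=1$. The values $G_1=117/119$, $G_2=33/16$, $D_1=104/357$ and $D_2=11/48$ satisfy (3.6).

The starting points in Theorem 3.1 are specially selected. We next obtain slow convergence from an open set of starting points, in the plane and without the restriction (3.5). The idea is to let the curvature vary slowly, so that the multiplier $1-\gamma G$ stays close to $-1$ along the orbit.

Let $\lambda\in(0,1)$ and $\gamma\in(0,2)$. When $b=1+qh$, the number $G(h,1)$ is less than $1$ at $h=0$ and tends to infinity with $h$. So we can choose new values $h_*>0$ and $b=1+qh_*$ with $G(h_*,1)=2/\gamma$.

Keep this $b$ fixed, and let $Q$ denote the bracket in (3.4). At $(h_*,1)$ we have $0<Q<h_*$, $\partial_\kappa Q>h_*/2$ and $\partial_\kappa m=-m/2$, so $\partial_\kappa G>0$. Also $\partial_hG>0$ there, because $\partial_hm$ and $\partial_hQ$ are positive. Thus the function $\Phi=\log(\gamma G-1)$ satisfies
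$$\Phi(h_*,1)=0,\qquad0<c_1\le\partial_h\Phi,\ \partial_\kappa\Phi\le C_1 \tag{3.13}$$
on a square $V$ centred at $(h_*,1)$.

Let $(a_k)$ be positive, nonincreasing and square summable. Choose positive weights $W_k\to\infty$ with $\sum_kW_ka_k^2<\infty$. For an exponent $s\in(0,1/2]$, to be fixed below, and for $y>0$, define
$$\omega(y)=\sum_kW_ka_k^2\min\Bigl(\frac y{a_k},\frac{a_k}y\Bigr)^s,\qquad I(y)=\int_0^y\omega(z)\,\frac{dz}z,\qquad\kappa(y)=1-I(y).$$
The integral is finite, since $\int_0^\infty\omega(z)\,dz/z=(2/s)\sum_kW_ka_k^2$. The function $\omega$ is positive and continuous, tends to zero as $y\to0$, and satisfies
$$|\log\omega(y)-\log\omega(z)|\le s\,|\log(y/z)|. \tag{3.14}$$
In particular,
$$I(y)\ge\omega(y)/s,\qquad y=o(\omega(y))\quad\text{as }y\to0. \tag{3.15}$$

Put $t(y)=\int_0^{|y|}z\kappa(z)\,dz$. Then $t$ is of class $C^2$, with $t''(0)=1$ and $t''(y)=\kappa(|y|)-\omega(|y|)$ for $y\ne0$. Choose $Y>0$ such that $t''\ge1/2$ on $[-Y,Y]$ and $t(Y)<h_*$, and set
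$$K=\{(x,h):\ |x|\le Y,\ t(x)\le h\le2h_*\},\qquad p=(0,-b/\lambda). \tag{3.16}$$
For $h$ near $h_*$, equation (3.3) is an odd increasing bijection between small $x$ and small $y$. Identifying $x$ with $-x$ again, we may use $(y,h)$ with $y>0$ as coordinates for $u$.

**Lemma 3.5.** *There is $C_2>0$, depending only on $\lambda$ and $\gamma$, such that for all $(y,h)$ sufficiently close to $(0,h_*)$ with $y>0$,*
$$\frac12\le\frac{y^+}y\le2,\qquad\Bigl|\log\frac{y^+}y-\Phi(h,\kappa(y))\Bigr|\le C_2\,\omega(y),\qquad0<h-h^+\le C_2y^2.$$

*Proof.* Write $\omega=\omega(y)$ and $\kappa=\kappa(y)$. We take $y$ so small that $\omega$ and $1-\kappa$ are small and $y^2\le\omega$. How small $y$ must be depends on the function $\omega$, but the constants below depend only on $\lambda$ and $\gamma$.

By (3.3), $y=m(h,\kappa)x(1+O(y^2))$, and $\bar y/y$ lies between a positive constant and $q$. By (3.14) and $s\le1/2$, we have $\kappa(z)=\kappa+O(\omega)$ for $z\in[\bar y,2y]$. Therefore
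$$\bar y=m_0(\kappa)\,y\,(1+O(\omega)),\qquad\zeta:=\frac{t(y)-t(\bar y)}{y-\bar y}=\frac\kappa2(y+\bar y)(1+O(\omega)).$$
Since $f$ is parallel to $(1,\zeta)$, formula (3.1) gives
$$x^+=x-\gamma\,\frac{x-\bar y+(h-t(\bar y))\zeta}{1+\zeta^2}=x\bigl(1-\gamma G(h,\kappa)+O(\omega)\bigr),\qquad h-h^+=\zeta(x-x^+).$$
The ratio $x^+/x$ is close to $-1$. This proves the assertion on $h-h^+$ and, by (3.3), shows that $y^+/y\in[1/2,2]$. Hence $m(h^+,\kappa(y^+))=m(h,\kappa)(1+O(\omega))$, and
$$\frac{y^+}y=\frac{|x^+|}x(1+O(\omega))=e^{\Phi(h,\kappa)}(1+O(\omega)).$$
Taking logarithms completes the proof. □

**Theorem 3.2.** *Let $\lambda\in(0,1)$ and $\gamma\in(0,2)$, and let $(a_k)$ be positive, nonincreasing and square summable. There are a compact convex set $K\subset\mathbb R^2$, a point $p\notin K$ and a nonempty open set $U\subset K$ with the following properties. Near $u^*$, the boundary of $K$ is of class $C^2$ and has positive curvature. For every $u^0\in U$, all iterates of (3.1) lie in $K$, and $e_k>a_k$ for all sufficiently large $k$.*

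*Proof.* Put $R=C_2+2$ and $s=\min\{1/2,\ c_1/(6R^2)\}$. This choice is legitimate because $c_1$ and $C_2$ do not depend on $s$. Take the problem (3.16), and write $\psi=\Phi(h,\kappa(y))$.

We first show that the inequality
$$|\psi|\le R\,\omega(y) \tag{3.17}$$
is preserved by one iteration near $(0,h_*)$. Write $\omega=\omega(y)$ and $\log(y^+/y)=\psi+\vartheta$, so that $|\vartheta|\le C_2\omega$. The derivative of $\kappa(y)$ with respect to $\log y$ is $-\omega(y)$. The mean value theorem, (3.13), (3.14) and Lemma 3.5 give
$$\psi^+=\psi-v\omega(\psi+\vartheta)+O(y^2)\quad\text{for some }v\in[c_1/2,\,2C_1].$$
For small $y$ we have $v\omega\le1$, and $y^2=o(\omega^2)$ by (3.15). Thus (3.17) implies
$$|\psi^+|\le(1-v\omega)R\omega+vC_2\omega^2+O(y^2)\le R\omega-\frac{c_1}2\omega^2.$$
On the other hand, $|\log(y^+/y)|\le2R\omega$, so (3.14) gives
$$R\,\omega(y^+)\ge R\omega(1-2sR\omega)\ge R\omega-\frac{c_1}3\omega^2.$$
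Hence $|\psi^+|\le R\,\omega(y^+)$.

Next we show that the orbit stays where these estimates apply. Choose $\delta_0>0$ such that, whenever $0<y\le\delta_0$ and $|h-h_*|\le\delta_0$, the estimates hold, $u\in K$, and both $(h,\kappa(y))$ and $(h^+,\kappa(y^+))$ lie in $V$. By (3.13), $\psi=P_1(h-h_*)-P_2I(y)$ with $P_1,P_2\in[c_1,C_1]$. By (3.15), $R\,\omega(y)\le RsI(y)\le c_1I(y)/2$. So (3.17) implies
$$h-h_*\ge\frac{c_1}{2C_1}I(y)>0. \tag{3.18}$$
Put $\delta_1=\min\{\delta_0,\ c_1I(\delta_0)/(2C_1)\}$ and
$$\mathcal W=\{0<y\le\delta_0,\ \ h_*<h\le h_*+\delta_1,\ \ |\psi|\le R\,\omega(y)\}.$$
The image of a point of $\mathcal W$ satisfies (3.17), and hence (3.18). Since $h^+<h$, this gives $h_*<h^+\le h_*+\delta_1$ and $I(y^+)\le I(\delta_0)$. As $I$ is strictly increasing, $\mathcal W$ is invariant.

For small $y$, the equation $\psi=0$ has a solution $h>h_*$ that tends to $h_*$ as $y\to0$. So $\mathcal W$ has nonempty interior. Let $U$ be the corresponding open set of points $u$.

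It remains to count iterations. Let $(y_k,h_k)$ be an orbit in $\mathcal W$. Then $0<y_k\le e_k$, and $y_k\to0$ by Lemma 3.2. For large $k$, let $j<k$ be the last index with $y_j\ge e^{1/s}y_k$. By Lemma 3.5, $y_i\le2e^{1/s}y_k$ for $j\le i\le k$. From (3.14) we obtain
$$I(y_j)-I(y_k)\ge\omega(y_k)\int_0^{1/s}e^{-sz}\,dz\ge\frac{\omega(y_k)}{2s},\qquad\omega(y_j)\le4\,\omega(y_k).$$
Apply (3.13) to the difference of the values of $\psi$ at the iterations $j$ and $k$, and use (3.17). Since $R\ge2$, we get
$$C_1(h_j-h_k)\ge c_1\bigl(I(y_j)-I(y_k)\bigr)-R\bigl(\omega(y_j)+\omega(y_k)\bigr)\ge(3R^2-5R)\,\omega(y_k)\ge\omega(y_k).$$
Lemma 3.5 also gives $h_j-h_k\le4C_2e^{2/s}ky_k^2$. Thus, for a constant $C_3$ and all large $k$,
$$\omega(y_k)\le C_3\,k\,y_k^2. \tag{3.19}$$

Suppose that $y_k\le a_k$. Then $y_k\le a_i$ for all $i\le k$, and
$$\omega(y_k)\ge\sum_{i\le k}W_ia_i^2(y_k/a_i)^s\ge y_k^2\sum_{i\le k}W_i.$$
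Since $W_i\to\infty$, this contradicts (3.19) for large $k$. Hence $e_k\ge y_k>a_k$ for all large $k$. □

**Remark 3.2.** On our problems, the projection and contraction method with one predictor and $\rho=1$ is $u^+=u-\gamma(u-Fu)$. By (2.4),
$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)\|u-Fu\|^2\le\bigl(1-\gamma(2-\gamma)\lambda^2\bigr)\|u-u^*\|^2.$$
So it needs $O(\log(1/\epsilon))$ iterations. The loss in (3.1) comes from discarding the half-space $\{z:\langle u-\tilde u,z-\tilde u\rangle\le0\}$ supplied by the first predictor. This half-space contains $u^*$ and has distance $\|u-Fu\|$ from $u$. Projecting onto its intersection with the second half-space therefore restores the bound above with $\gamma=1$.

**Remark 3.3.** Dimension two is the least possible in Theorem 3.2. On the line, (3.1) is $u^+=(1-\gamma)u+\gamma F(Fu)$. This map is a contraction, because the difference quotients of $F\circ F$ lie in $[0,q^2]$.

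**Remark 3.4.** The slow orbits lie in $K$, so adding a projection onto $K$ after the correction does not change them. They also occur for (2.1) with the finite skew-symmetric bifunction $\varphi(v,u)=\Lambda\operatorname{dist}(v,K)$, when $\Lambda$ is large. Indeed, for $\rho\ge1$ its resolvent agrees with $P_K$ within distance $\Lambda$ of $K$, and the algorithm evaluates it only on a bounded set.

## 4. CONCLUSIONS

We have shown that square summability describes the worst-case errors of the methods of [2] exactly, up to constants, already for the projection of a point onto one ellipsoid. On that problem the worst-case error of the best of $N$ predictors has order $N^{-1/2}$, and the last predictor has no uniform rate. In the plane, every constant relaxation factor in $(0,2)$ admits sublinear convergence from an open set of starting points. These bounds concern the two-predictor correction, since one predictor solves the same problems at a linear rate. We make no claim about the measure of the slow starting points on the ellipsoid, or about relaxation factors that vary with the iteration.
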